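\documentclass[10pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\title{On the Likelihood of Single-Crossing and Value-Restricted Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}

\begin{document}
\maketitle

\begin{abstract}
Sen's value restriction is the weakest hereditary domain restriction that rules out
Condorcet's paradox. We determine its likelihood under the Impartial Culture assumption,
up to a constant factor per voter and candidate. For all numbers $n\ge2$ of voters and
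$m\ge2$ of candidates, an election is value-restricted with probability
\[
m!\cdot\left(\frac{\Theta(1)}{\sqrt{m\cdot\min\{n,m\}}}\right)^{nm}.
\]
The same formula holds for the single-crossing restriction, whose likelihood was left
open by Lackner and Lackner, and hence for every restriction in between.
In particular, the number of such elections obeys a Stanley--Wilf type bound
$m!\cdot c^{nm}$ precisely when $m/n$ is bounded. Our main tool is a structure theorem:
there are $2^{O(m^2)}$ Condorcet domains on $m$ candidates such that every Condorcet
domain lies within $m$ adjacent swaps per vote of one of them. We also find, up to a
constant factor, the expected size of the largest set of candidates on which a random
election is single-crossing or value-restricted.
\end{abstract}

\section{Introduction}

An election is \emph{value-restricted} \citep{ward,sen} if no three voters rank three
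candidates as $abc$, $bca$ and $cab$. It is \emph{single-crossing}
\citep{mirrlees,roberts} if the voters can be lined up so that the opinion on each pair
of candidates changes at most once along the line. Single-crossing, single-peaked and
group-separable elections are all value-restricted; see the survey of \citet{survey}.

Value restriction has a special place among domain restrictions. It makes the majority
relation transitive for every odd number of voters. Conversely, a restriction that gives
this guarantee and is hereditary, i.e., closed under deleting voters and candidates, has
to exclude the three votes above. The likelihood of value restriction is therefore the
likelihood that \emph{any} hereditary restriction protects an election from Condorcet's
paradox.

\citet{ll} studied such likelihoods by way of permutation patterns. From the theorem of
\citet{mt}, formerly the Stanley--Wilf conjecture, they deduced that at most
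$m!\cdot c^{nm}$ elections with $n$ voters and $m$ candidates avoid a fixed configuration
of two votes. This covers single-peaked and group-separable elections. It does not cover
single-crossing or value-restricted ones, since any two votes have both properties.
Lackner and Lackner asked whether their bound extends to restrictions like
single-crossingness, what form it would take, and how likely single-crossing elections are.

In this paper we answer these questions for single-crossingness and for value
restriction. The answer is the same for both, and it changes its form when the number of
voters reaches the number of candidates. We obtain the following results.

\begin{itemize}
\item \emph{The likelihood for all $n$ and $m$:} There is an absolute constant $c$ such
that for all $n,m\ge2$, with $N=\min\{n,m\}$, both probabilities under Impartial Culture
lie between
\[
m!\left(\frac{1}{3\sqrt{mN}}\right)^{nm}
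\qquad\text{and}\qquad
m!\left(\frac{c}{\sqrt{mN}}\right)^{nm}
\]
(Theorem~\ref{thm:main}). Equivalently, the number of such elections is
$m!\,(m/N)^{nm/2}$ up to a factor $e^{O(nm)}$. We do not determine the best constants.

\item \emph{The structure of Condorcet domains:} A value-restricted set of votes is
called a Condorcet domain. The usual description of such a domain lists one condition
for each of the $\binom m3$ triples. We show that $O(m^2)$ bits suffice to name a
Condorcet domain that contains it up to $m$ swaps per vote
(Theorem~\ref{thm:containers}). As soon as $n/m\to\infty$, a single largest Condorcet
domain accounts for the likelihood of value restriction up to a factor $e^{o(nm)}$
(Theorem~\ref{thm:many}).

\item \emph{A threshold:} A bound $m!\cdot c^{nm}$ holds for our two restrictions exactly
when $m/n$ is bounded (Corollary~\ref{cor:threshold}). For large $m$, the answer to
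whether single-crossingness or single-peakedness is more likely also flips at
$n=\Theta(m)$ (Corollary~\ref{cor:compare}). The threshold is not a general property of
configurations with three votes: for every $A$ there is one for which the bound fails
even with $m^A$ voters (Proposition~\ref{prop:other}).

\item \emph{Nearly restricted elections:} Under Impartial Culture, the largest set of
candidates on which an election is single-crossing has expected size
$\Theta(\max\{m^{1/n},m^{2/n}/n\})$ for all $n,m\ge2$. The same holds for value
restriction (Theorem~\ref{thm:nearly}).
\end{itemize}

\paragraph{Related work.}
Exact counts are known for group-separable elections \citep{karpov} and for narcissistic
single-peaked and single-crossing profiles \citep{chen}. Our main theorem was known at
the two ends of its range.

The first end is $n=3$. Three votes form a three-dimensional permutation.
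\citet{ck} and \citet{gp} showed that a random such permutation avoids a fixed pattern of
size at least two with probability $(m!)^{-1/2}$, up to a factor $e^{O(m)}$; for the
lower bound see also \citet{brightwell}. Single-crossing elections with three voters
correspond to comparable pairs in the weak Bruhat order, studied by \citet{hp} and
\citet{boretsky}; \citet{ep} found their limit shape. Applied to disjoint triples of
voters, the three-voter bound gives a probability of at most $m^{-nm/6}e^{O(nm)}$ when
$3$ divides $n$. For comparison, the true value at $n=m$ is $m^{-nm}e^{O(nm)}$.

The second end is $n\ge m^2$. \citet{raz} proved that Condorcet domains have at most
exponential size. There are at most $9^{\binom m3}$ maximal ones, so there are
$e^{O(m^3+nm)}$ value-restricted elections. The exact size of the largest Condorcet
domain is a classical problem \citep{fishburn,kmrz}, on which our results do not depend.

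Several of our tools have precedents. Lemma~\ref{lem:closed} is a variant of the known
lattice and median structure of Condorcet domains \citep{gr,ps}. Scheduling swaps in a
canonical order, as in the proof of Theorem~\ref{thm:containers}, is familiar from the
counting of sorting networks and pseudoline arrangements \citep{knuth}.
Lemma~\ref{lem:grid} combines an analogue of the projection inequality for antichains
\citep{empr} with the halving argument of \citet{klazar}. Our lower bound uses the
point--line configuration of \citet{elekes}. The upper bound cuts the candidates into
small cells and applies a weaker estimate in each, a plan modelled on the proof of the
Szemer\'edi--Trotter theorem by \citet{cegsw}. The only result that the proof of our
main theorem quotes is Raz's theorem.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:structure} contains the
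structure theorem and treats elections with many voters. The main theorem is proved in
Section~\ref{sec:main}. Its consequences are drawn in Sections~\ref{sec:cons}
and~\ref{sec:nearly}. Section~\ref{sec:other} turns to other configurations, and
Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Orders.}
We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and all constants implied by
$O(\cdot)$ and $\Theta(\cdot)$ are absolute. A \emph{vote} is a total order on a finite
set of candidates, written from best to worst; the best candidate has position $1$.
The restriction of a vote $V$ to a set $Y$ of candidates is denoted by $V|_Y$.

The \emph{Kendall tau distance} of two votes is the number of pairs that they rank
differently, or equivalently the number of adjacent swaps needed to turn one into the
other. Let $W$ and $V$ be votes on $r$ candidates. For each candidate $a$, count the
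candidates that are below $a$ in $W$ and above $a$ in $V$. These $r$ numbers form the
\emph{inversion table} of $V$ relative to $W$. Together with $W$ they determine $V$, and
their sum is the distance. Hence, for an integer $D\ge0$, the number of votes within
distance $D$ of $W$ is at most
\begin{equation}\label{eq:ball}
\binom{r+D}{D}\le 2^{r+D}.
\end{equation}

\paragraph{Elections.}
An \emph{$(n,m)$-election} is a tuple $(V_1,\dots,V_n)$ of votes on a fixed set of $m$
candidates. For a property $\Pi$, let $a(n,m,\Pi)$ be the number of $(n,m)$-elections
that have it. Under the \emph{Impartial Culture} (IC) assumption the votes are
independent and uniform, so $\Pi$ has probability $p(n,m,\Pi)=a(n,m,\Pi)/(m!)^n$.
A \emph{configuration} is a fixed small election. An election \emph{avoids} it if it
cannot be obtained by deleting and renaming voters and candidates.

\paragraph{Domain restrictions.}
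The six orders of three candidates fall into the two \emph{cyclic classes}
$\{xyz,yzx,zxy\}$ and $\{yxz,xzy,zyx\}$.

\begin{definition}
A set of votes is a \emph{Condorcet domain} if on no triple of candidates do its
restrictions include a whole cyclic class. An election is \emph{value-restricted}
$(\VR)$ if its votes form a Condorcet domain. It is \emph{single-crossing} $(\SC)$ if the
voters can be ordered so that, for any two candidates $a$ and $b$, the voters who prefer
$a$ to $b$ form an initial or a final segment.
\end{definition}

The first condition is equivalent to Sen's: every triple has a candidate that is never
best, never in the middle, or never worst. A Condorcet domain shows at most four orders
on each triple. In a cyclic class, each of the three votes is the only dissenter on some
pair, so none of them can stand between the other two in a single-crossing order. Thus
single-crossing elections are value-restricted.

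Let $f(m)$ be the largest size of a Condorcet domain on $m$ candidates.

\begin{theorem}[\citealp{raz}]\label{thm:raz}
There is a constant $c_0$ with the following property. A set of votes on $m$ candidates
that shows at most five orders on every triple has at most $c_0^m$ members.
In particular, $f(m)\le c_0^m$.
\end{theorem}

\section{A structure theorem for Condorcet domains}\label{sec:structure}

By Theorem~\ref{thm:raz}, a vote from a \emph{known} Condorcet domain costs a bounded
number of bits per candidate. The difficulty lies in describing the domain. The goal of
this section is to do so cheaply, at the price of a small error.

\begin{theorem}\label{thm:containers}
For all integers $r,s\ge1$ there is a family of $e^{O(r^2+rs)}$ Condorcet domains on a
given set of $r$ candidates with the following property. For every Condorcet domain
$\calP$ on these candidates, the family has a member $\calD$ such that every vote of
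$\calP$ is within Kendall tau distance $r^2/s$ of some vote of $\calD$.
\end{theorem}

The case $r=s=m$ is the statement in the abstract.

\subsection{Closed sets of inversions}

Fix a nonempty Condorcet domain $\calP$ and a vote $V_0\in\calP$. A vote $V$
\emph{inverts} a pair of candidates if it ranks the pair differently from $V_0$.
Let $\Inv(V)$ be the set of these pairs. The \emph{trace} of a set of pairs on a triple
consists of those of its pairs that lie inside the triple, and the trace of $V$ is that
of $\Inv(V)$. If $V_0$ ranks a triple as $xyz$, the traces of votes are as follows.
\begin{center}
\begin{tabular}{lccc@{\qquad}ccc}
\toprule
&\multicolumn{3}{c}{first cyclic class}&\multicolumn{3}{c}{second cyclic class}\\
\midrule
order&$xyz$&$yzx$&$zxy$&$yxz$&$xzy$&$zyx$\\
trace&$\emptyset$&$\{xy,xz\}$&$\{xz,yz\}$&$\{xy\}$&$\{yz\}$&$\{xy,xz,yz\}$\\
\bottomrule
\end{tabular}
\end{center}
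A tournament without cyclic triangles is transitive. So a set of pairs is the inversion
set of a vote if and only if all its traces appear in this table.

We form a directed graph on the pairs that are inverted by at least one vote of $\calP$.
There is an arc $e\to e'$ if $e$ and $e'$ have exactly one candidate in common and every
vote of $\calP$ that inverts $e$ also inverts $e'$. A set of such pairs is \emph{closed}
if no arc leaves it. The sets $\Inv(V)$ with $V\in\calP$ are closed, and so are unions
and intersections of closed sets.

\begin{lemma}\label{lem:closed}
Let $X$ be closed and $X\subseteq\Inv(V)$ for some $V\in\calP$. Then on every triple,
the trace of $X$ is the trace of some vote of $\calP$. In particular, $X$ is the
inversion set of a vote, which we denote by $W[X]$.
\end{lemma}

\begin{proof}
Let $V_0$ rank the triple as $xyz$, and let $\tau$ be the trace of $X$. If $\tau$ is
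empty we take $V_0$, and if $\tau$ has three pairs we take $V$. For the other cases, note
that closedness gives, for every $e\in\tau$ and every pair $e'\notin\tau$ of the triple,
a vote of $\calP$ that inverts $e$ but not $e'$.

If $\tau=\{xy\}$, some vote inverts $xy$ but not $xz$, and by the table its trace is
$\tau$. If $\tau=\{xy,xz\}$, some vote inverts $xz$ but not $yz$, and again its trace is
$\tau$. The cases $\{yz\}$ and $\{xz,yz\}$ are symmetric.

The two remaining cases are impossible. If $\tau=\{xz\}$, we obtain votes with traces
$\{xy,xz\}$ and $\{xz,yz\}$. Together with $V_0$ they form the first cyclic class.
If $\tau=\{xy,yz\}$, we obtain votes with traces $\{xy\}$ and $\{yz\}$. Moreover, $V$
inverts $xy$ and $yz$ and hence all three pairs. This gives the second cyclic class.
\end{proof}

We call the strongly connected components of the directed graph \emph{atoms}. Every
closed set is a union of atoms. The \emph{support} of an atom $A$ is the set of
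candidates that occur in its pairs. Arcs only join pairs with a common candidate, so $A$
is the edge set of a connected graph on its support. In particular, the support has at
most $|A|+1$ candidates.

\begin{lemma}\label{lem:interval}
Let $A$ be an atom disjoint from $X$, and let $X$ and $X\cup A$ be closed subsets of
$\Inv(V)$ for some $V\in\calP$. Then the support of $A$ occupies an interval of positions
in $W[X]$, and $W[X\cup A]$ arises from $W[X]$ by permuting this interval.
\end{lemma}

\begin{proof}
The two votes differ exactly on the pairs of $A$. Suppose that a candidate $z$ outside
the support lies between two members of the support in $W[X]$. By connectivity, there is
a pair $\{a,b\}\in A$ such that $W[X]$ ranks these three candidates as $azb$. Then
$W[X\cup A]$ ranks $a$ above $z$, $z$ above $b$, and $b$ above $a$, which is absurd.
So the support is an interval. Candidates outside it keep all their comparisons and
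therefore their positions.
\end{proof}

\subsection{Describing a Condorcet domain}

\begin{proof}[Proof of Theorem~\ref{thm:containers}]
We associate with every nonempty Condorcet domain $\calP$ a record of $O(r^2+rs)$ bits
from which a suitable $\calD$ can be computed.

\emph{The record.} Choose $V_0\in\calP$ and let $Z_0=\emptyset$. In round $j=1,2,\dots$
we choose a vote $V_j\in\calP$ with $|\Inv(V_j)\setminus Z_{j-1}|>r^2/s$ and put
$Z_j=Z_{j-1}\cup\Inv(V_j)$. We stop when there is no such vote. The number $q$ of rounds
is at most $s$, and all $Z_j$ are closed.

In round $j$ we also walk to $V_j$, starting from $W[X]$ with $X=\Inv(V_j)\cap Z_{j-1}$.
Call an atom $A\subseteq\Inv(V_j)\setminus X$ \emph{available} if $X\cup A$ is closed.
The arcs between different atoms form no cycle, so an available atom exists as long as
$X\ne\Inv(V_j)$. By Lemma~\ref{lem:interval}, each available atom occupies an interval of
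$W[X]$. We add to $X$ an available atom whose interval has the smallest first position,
and repeat. Over all rounds, each atom in $Z_q$ is added exactly once.

The record consists of $V_0$ and the $q$ walks. We say that $V_0$ and the votes on the
walks are \emph{visited}. The record reveals the atoms in $Z_q$, since they are the sets
of pairs on which consecutive votes of a walk differ.

\emph{The domains.} For $0\le j\le q$, let $\calD_j$ be the set of all votes $W$ such that
\begin{enumerate}
\item[(a)] $\Inv(W)$ is a union of atoms contained in $Z_j$, and
\item[(b)] on each triple whose pairs lie in three different atoms contained in $Z_j$,
the vote $W$ agrees with some vote visited up to the end of round $j$.
\end{enumerate}
This set is determined by $V_0$ and the first $j$ walks. We claim that
\begin{equation}\label{eq:claim}
\calD_j\text{ is a Condorcet domain that contains }W[\Inv(V)\cap Z_j]
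\text{ for every }V\in\calP .
\end{equation}

Consider a triple. If one of its pairs is not in $Z_j$, no vote of $\calD_j$ inverts that
pair. If two of its pairs lie in the same atom, the votes of $\calD_j$ invert both or
neither. The table shows that either condition excludes both cyclic classes.
Otherwise the triple is as in (b). Each time one of its three atoms is added, we visit a
vote whose trace contains a pair that no earlier visited vote inverts. Together with
$V_0$ this gives four different traces. By Lemma~\ref{lem:closed} every visited trace
occurs in $\calP$, and $\calP$ has at most four traces. So on this triple the visited
traces are exactly the traces of $\calP$, and they include no cyclic class.
Hence $\calD_j$ is a Condorcet domain.

For $V\in\calP$, the set $\Inv(V)\cap Z_j$ is closed and thus a union of atoms in $Z_j$.
By Lemma~\ref{lem:closed} its traces occur in $\calP$. On the triples in (b) they have
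therefore been visited. This proves \eqref{eq:claim}.

We take $\calD=\calD_q$. The distance from $V\in\calP$ to $W[\Inv(V)\cap Z_q]$ is
$|\Inv(V)\setminus Z_q|$, which is at most $r^2/s$ by the stopping rule.

\emph{The length of the record.} The vote $V_0$ takes $O(r^2)$ bits. By \eqref{eq:claim},
the walk of round $j$ starts in the Condorcet domain $\calD_{j-1}$, which is already
known. So its first vote takes $O(r)$ bits by Theorem~\ref{thm:raz}.

To describe the addition of an atom $A$, we write in unary the length of its interval
and the inversion table of the permutation applied to it. This takes $O(|A|)$ bits.
It remains to give the first position of the interval. Let $A$ and $A'$ be added
consecutively in the same round, with first positions $p$ and $p'$ at the respective
times. Then
\[
p'\ge p-|A'|.
\]
Indeed, if the supports meet, the interval of $A'$ contains a position that is at least
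$p$, and it has at most $|A'|+1$ positions. If the supports are disjoint, no arc leads
from $A'$ to $A$. Then $A'$ was already available, at the same positions, when $A$ was
chosen, and so $p'\ge p$.

Thus the first position decreases by at most $|Z_j\setminus Z_{j-1}|$ in total during
round $j$. As it stays in $[r]$, its total movement, starting from position $1$, is at
most $r+2|Z_j\setminus Z_{j-1}|$. We write each movement as a sign and a unary number.
One further bit per step and per round tells whether the description continues.
Round $j$ therefore takes $O(r+|Z_j\setminus Z_{j-1}|)$ bits, and the whole record takes
$O(r^2+rs)$ bits.
\end{proof}

\subsection{Elections with many voters}

We first apply Theorem~\ref{thm:containers} in a form in which each voter reports on only
some of the candidates.

\begin{lemma}\label{lem:partial}
Let $1\le r\le n$, and let $Y_1,\dots,Y_n$ be subsets of a set of $r$ candidates.
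As $(V_1,\dots,V_n)$ ranges over the value-restricted $(n,r)$-elections, the number of
different tuples $(V_1|_{Y_1},\dots,V_n|_{Y_n})$ is at most
\[
\exp\Big(O\Big(r\sqrt{rn}+\sum_{k=1}^n|Y_k|\Big)\Big).
\]
\end{lemma}

\begin{proof}
Use Theorem~\ref{thm:containers} with $s=\lceil\sqrt{rn}\,\rceil\ge r$, and put
$D=\lfloor r^2/s\rfloor$. There are $e^{O(r\sqrt{rn})}$ choices for $\calD$.
The restriction of $\calD$ to $Y_k$ is a Condorcet domain, and $V_k|_{Y_k}$ is within
distance $D$ of one of its votes. By Theorem~\ref{thm:raz} and \eqref{eq:ball}, this
leaves at most $c_0^{|Y_k|}2^{|Y_k|+D}$ choices for $V_k|_{Y_k}$. Finally,
$nD\le r\sqrt{rn}$.
\end{proof}

For complete votes the same argument identifies the leading term.

\begin{theorem}\label{thm:many}
For all $n\ge m\ge2$,
\[
f(m)^n\le a(n,m,\VR)\le
f(m)^n\cdot\exp\Big(O\Big(nm\sqrt{m/n}\,\log(2n/m)\Big)\Big).
\]
In particular, $a(n,m,\VR)=f(m)^n e^{o(nm)}$ whenever $n/m\to\infty$.
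\end{theorem}

\begin{proof}
For the lower bound, take all votes from one largest Condorcet domain. For the upper
bound, choose $s$, $D$ and $\calD$ as in the previous proof, with $r=m$. Then
$D\le\varepsilon m$, where $\varepsilon=\sqrt{m/n}\le1$. There are $e^{O(\varepsilon nm)}$
choices for $\calD$. By \eqref{eq:ball}, each vote then has at most
$f(m)\binom{m+D}{D}\le f(m)(2e/\varepsilon)^{\varepsilon m}$ choices.
\end{proof}

\section{The likelihood under Impartial Culture}\label{sec:main}

We can now state our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\ge1$ such that for all $n,m\ge2$, with $N=\min\{n,m\}$,
\[
m!\left(\frac{1}{3\sqrt{mN}}\right)^{nm}
\le p(n,m,\SC)\le p(n,m,\VR)\le
m!\left(\frac{c}{\sqrt{mN}}\right)^{nm}.
\]
\end{theorem}

The theorem applies to every restriction between the two. One example is the class of
peak-pit elections, in which every triple has a candidate that is never best or never
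worst.

\subsection{The lower bound}

An IC election can be generated by placing the candidates independently and uniformly in
$[0,1]^n$ and letting voter $i$ rank them by the $i$-th coordinate.

\begin{lemma}\label{lem:cubes}
Let $n,m\ge2$ and $N=\min\{n,m\}$. There are $m$ disjoint open cubes in $[0,1]^n$ with a
common side length of at least $1/(3\sqrt{mN})$ such that candidates placed in distinct
cubes always form a single-crossing election.
\end{lemma}

\begin{proof}
Let $b=\lfloor\sqrt{m/N}\rfloor$ and $T=\lfloor3\sqrt{mN}\rfloor$. Choose $m$ distinct
integer pairs $(u,v)$ with $1\le u\le\lceil m/b\rceil$ and $0\le v<b$, and assign to each
the vector $(u+iv)_{i\in[n]}$. These vectors are distinct because $n\ge2$.
They lie in $[T]^n$. For $n\ge m$ this is clear, as $b=1$. For $n<m$ we have
$b\ge\frac12\sqrt{m/n}$, and so
\[
u+iv\le(2\sqrt{mn}+1)+(\sqrt{mn}-n)\le T .
\]
Divide $[0,1]^n$ into $T^n$ equal cubes and select those indexed by our vectors.

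The difference of two of the vectors is either a nonzero constant or strictly monotone
in $i$. It decides the preference of voter $i$ unless it is zero, which happens for at
most one $i$. Whichever way that voter decides, the opinion on the pair changes at most
once along $1,\dots,n$.
\end{proof}

With probability at least $m!\,(3\sqrt{mN})^{-nm}$, each of these cubes receives exactly
one of the $m$ candidates. This proves the lower bound in Theorem~\ref{thm:main}.

\subsection{Three votes at low resolution}

Let $T\le m$ be a power of two. We cut the positions of a vote into $T$ \emph{blocks},
position $p$ going to block $\lceil Tp/m\rceil$. Each block has at most $2m/T$ positions.
For a power of two $T'\le T$, each block at resolution $T'$ is a union of $T/T'$ blocks
at resolution $T$.

Take three voters, in the order of their indices. Every candidate yields a point of
$[T]^3$, made up of its blocks in the three votes. The set of these points is the
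\emph{shadow} of the three voters at resolution $T$. We call a subset of $[T]^3$
\emph{cycle-free} if it has no three points $u,v,w$ with
\begin{equation}\label{eq:cycle}
u_1<v_1<w_1,\qquad v_2<w_2<u_2,\qquad w_3<u_3<v_3 .
\end{equation}
All shadows of a value-restricted election are cycle-free.

\begin{lemma}\label{lem:grid}
Let $T$ be a power of two.
\begin{enumerate}
\item[(i)] Every cycle-free set $S\subseteq[T]^3$ can be split into $12$ possibly empty
parts, each with a direction $d\in\{1,2,3\}$, such that a part with direction $d$ meets
every line parallel to the $d$-th axis at most once.
\item[(ii)] There are $e^{O(T^2)}$ cycle-free subsets of $[T]^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Remove from $S$ every point that is the first or the last point of $S$ on some
axis-parallel line, and call the remainder $S'$. The removed points can be split into six
parts of the required kind. Apply the same operation to $S'$ to get six more parts and a
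remainder $S''$. We show that $S''$ is empty.

Suppose that $x\in S''$. From $x$ we can move parallel to any axis, in either sense, to a
point of $S'$. From there we can move parallel to any axis, in either sense, to a point
of $S$. Hence there are $u,v,w\in S$ for which $u-x$, $v-x$ and $w-x$ have the sign
patterns $(-,+,0)$, $(0,-,+)$ and $(+,0,-)$. These points satisfy \eqref{eq:cycle}, a
contradiction.

(ii) Let $T\ge2$. Replacing each coordinate $t$ by $\lceil t/2\rceil$ maps a cycle-free
subset of $[T]^3$ to a cycle-free subset of $[T/2]^3$. By (i) the image has at most
$12(T/2)^2$ points, and each point has eight preimages. So at most $2^{24T^2}$ sets have
the same image. The claim follows by induction, since
$T^2+(T/2)^2+\dots\le\frac43T^2$.
\end{proof}

For each cycle-free set we fix one partition as in (i) and number its parts. Let $i,j,k$
be distinct voters and $z$ a candidate. We say that $i$ and $j$ \emph{predict} $k$ for
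$z$, at a given resolution, if the point of $z$ in their shadow lies in a part whose
direction belongs to voter $k$. In that case the block of $z$ in vote $k$ is determined
by the shadow, the number of the part, and the blocks of $z$ in votes $i$ and $j$.
By construction,
\begin{equation}\label{eq:predict}
\text{for each candidate, among any three voters one is predicted by the other two.}
\end{equation}

\subsection{The upper bound}

For $n\ge m$, Lemma~\ref{lem:partial} with $r=m$ and complete votes gives
$a(n,m,\VR)\le e^{O(nm)}$. Since $m!\ge(m/e)^m$, this implies the upper bound in
Theorem~\ref{thm:main}. From now on let $2\le n\le m$ and $B=\sqrt{m/n}$. We show that
\begin{equation}\label{eq:goal}
a(n,m,\VR)\le m^m\cdot B^{nm}\cdot e^{O(nm)} .
\end{equation}
This suffices, because $m^m\le e^m m!$ and $B/m=1/\sqrt{mn}$.

The idea is as follows. Two voters, seen at a resolution of about $B$, sort the
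candidates into about $B^2$ cells of at most $n$ candidates each. By
Lemma~\ref{lem:partial}, the votes inside a cell are cheap to describe. A third voter who
is predicted by the two spreads each cell over at most $12$ blocks. So an average block
of that voter meets only $O(B)$ cells, and naming the cell at each position costs the
factor $B$ in \eqref{eq:goal}. One pair of voters need not predict all others, so we use
several pairs, with decreasing frequency.

Let $T$ be the largest power of two not exceeding $B$, and let $T'$ be the largest power
of two not exceeding $\max\{1,\sqrt m/n\}$. Then
\[
B/2\le T\le B,\qquad T'\le T,\qquad T/T'\le2\sqrt n .
\]
Blocks, shadows and predictions refer to resolution $T$ unless stated otherwise.
Put $G=\lfloor n^{1/6}\rfloor$, so that $1\le G<n$.

Given a value-restricted election, we choose distinct voters $a_1,\dots,a_G$, called
\emph{anchors}. We then give each pair $(k,z)$ of a voter and a candidate a \emph{colour}.
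Suppose that $k$ is not an anchor and that some two anchors $a_i,a_j$ with $i<j$ predict
$k$ for $z$. We take such a pair with $j$ as small as possible. The colour is $(i,j,t)$,
where $t\in[12]$ is the number of the part of the shadow of $a_i,a_j,k$ that contains the
point of $z$. This colour has \emph{weight} $j$. All other pairs $(k,z)$, including those
in which $k$ is an anchor, get a single \emph{exceptional} colour of weight $G+1$.
Note that $(G+1)^6>n$.

We write $w_\gamma$ for the weight of a colour $\gamma$, and $w(k,z)$ for the weight of
the colour of $(k,z)$. All weights are at least $2$, and at most $12w$ colours have weight
$w$. Thus
\begin{equation}\label{eq:colours}
\sum_\gamma w_\gamma^{-3}\le 12\sum_{w\ge2}w^{-2}<8 .
\end{equation}

\begin{lemma}\label{lem:anchors}
The anchors can be chosen so that $\prod_{k,z}w(k,z)\le e^{5nm}$.
\end{lemma}

\begin{proof}
Fix $z$. Choose the sequence of anchors uniformly at random and, independently, a uniform
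voter $k$. Let $1\le j\le G$. The probability that $k$ is an anchor is $G/n\le1/j$.
Given that it is not, $(a_1,\dots,a_j,k)$ is a uniform sequence of distinct voters.
By \eqref{eq:predict}, in any set of $j+1$ voters at most two are not predicted for $z$ by
two others of the set. Therefore
\[
\mathbb P\big(w(k,z)>j\big)\le\frac1j+\frac2{j+1}\le\frac3j .
\]
For $j>G$ this probability is zero. It follows that
\[
\mathbb E\log w(k,z)=\sum_{j\ge1}\mathbb P\big(w(k,z)>j\big)\log\frac{j+1}{j}
\le\sum_{j\ge1}\frac3{j^2}<5 .
\]
So the sum of $\log w(k,z)$ over all $k$ and $z$ has expectation at most $5nm$.
\end{proof}

Call a sequence of $nm$ colours \emph{light} if the product of their weights is at most
$e^{5nm}$. By \eqref{eq:colours}, the number of light sequences is at most
\begin{equation}\label{eq:light}
e^{15nm}\Big(\sum_\gamma w_\gamma^{-3}\Big)^{nm}=e^{O(nm)} .
\end{equation}

\begin{proof}[Proof of \eqref{eq:goal}]
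We describe a value-restricted election in four steps. In each step we bound the number
of possibilities, given the earlier steps.

\emph{Step 1: anchors, colours and shadows.} We record anchors as in
Lemma~\ref{lem:anchors} and the colours of all pairs $(k,z)$. By \eqref{eq:light} there
are at most $n^Ge^{O(nm)}=e^{O(nm)}$ possibilities.

Next we record the shadows at resolution $T$ of all triples of voters that include at
least two anchors. There are at most $G^2n\le n^2$ such triples, and $T^2\le m/n$.
We also record the shadows at resolution $T'$ of all triples. If $T'=1$, there is nothing
to record; otherwise $n^3T'^2\le nm$. By Lemma~\ref{lem:grid}(ii), all these shadows
together have $e^{O(nm)}$ possibilities.

\emph{Step 2: the blocks.} Fix a candidate $z$ and consider the voters $k$ for which
$(k,z)$ is exceptional. As long as at least three of them remain, take the three with the
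smallest indices. Record the number of the part that contains the point of $z$ in their
shadow at resolution $T'$. This identifies a voter who is predicted by the other two, and
we remove that voter. At the end at most two voters remain. We record the blocks of $z$
in their votes at resolution $T'$, for which there are at most $T'^2\le m$ possibilities.

Undoing the removals in reverse order reveals the block of $z$ at resolution $T'$ for
every exceptional pair $(k,z)$. We refine each of these blocks to resolution $T$, with at
most $2\sqrt n\le2w(k,z)^3$ possibilities. Over all candidates, this step has at most
\[
m^m\prod_{k,z}24\,w(k,z)^3\le m^m e^{O(nm)}
\]
possibilities.

We now know the block of every candidate in every anchor's vote. If $(k,z)$ has colour
$(i,j,t)$, the block of $z$ in vote $k$ follows from its blocks in the votes of $a_i$ and
$a_j$, the number $t$, and a recorded shadow. So the block of every candidate in every
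vote is known.

\emph{Step 3: the votes inside the cells.} For each $i<j\le G$, divide the candidates
into at most $T^2$ classes according to their blocks in the votes of $a_i$ and $a_j$.
By a fixed rule, cut each class into as few \emph{cells} as possible of size at most
$r_j=\lfloor n/j^6\rfloor$. As $j^6\le n$, we have $r_j\ge n/(2j^6)$. The number of cells
for $(i,j)$ is therefore at most
\begin{equation}\label{eq:cells}
T^2+m/r_j\le3j^6B^2 .
\end{equation}

For a colour $\gamma=(i,j,t)$, a cell $K$ for $(i,j)$ and a voter $k$, let
\[
Y_{k,\gamma,K}=\{z\in K:(k,z)\text{ has colour }\gamma\}.
\]
These sets are known. We record the restriction of $V_k$ to each $Y_{k,\gamma,K}$.
For fixed $\gamma$ and $K$ we apply Lemma~\ref{lem:partial} to the election restricted to
$K$. Since $\sqrt{|K|\,n}\le n/j^3$, the number of possibilities is at most
\[
\exp\Big(O\Big(|K|\,n\,w_\gamma^{-3}+\sum_k|Y_{k,\gamma,K}|\Big)\Big).
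\]
Over all $K$ and $\gamma$, the first terms sum to at most $8nm$ by \eqref{eq:colours},
and the second terms sum to at most $nm$. So this step has $e^{O(nm)}$ possibilities.

\emph{Step 4: interleaving.} For a voter $k$, the nonempty sets $Y_{k,\gamma,K}$ and the
singletons $\{z\}$ with $(k,z)$ exceptional partition the candidates. We call these sets
the \emph{strands} of $k$. Each strand has a colour, and its internal order is known.
Each strand also lies in a single known block of $V_k$. Indeed, for $\gamma=(i,j,t)$ the
members of $Y_{k,\gamma,K}$ share their blocks in the votes of $a_i$ and $a_j$ as well as
the part $t$, and these data determine their block in $V_k$.

Thus $V_k$ is determined once we say, for each position, which strand occupies it.
First we record only the colour at each position of each vote. This is a rearrangement of
a light sequence, so by \eqref{eq:light} it has $e^{O(nm)}$ possibilities.

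Now fix $k$. Let $\gamma(p)$ be the colour at position $p$, and let $d_\gamma(p)$ be the
number of strands of colour $\gamma$ in the block of $p$. At most
$\prod_p d_{\gamma(p)}(p)$ possibilities remain for $V_k$. Each colour $\gamma$ has at
most $3w_\gamma^6B^2$ strands. This follows from \eqref{eq:cells}, and for the exceptional
colour from $m=nB^2\le(G+1)^6B^2$. A block has at most $2m/T\le4m/B$ positions. Hence
\[
\sum_{p=1}^m d_\gamma(p)\le12\,w_\gamma^6\,mB\qquad\text{for every colour }\gamma .
\]
Together with \eqref{eq:colours} this gives
\[
\sum_{p=1}^m\frac{d_{\gamma(p)}(p)}{w_{\gamma(p)}^9}
\le\sum_\gamma w_\gamma^{-9}\sum_{p=1}^m d_\gamma(p)\le96\,mB .
\]
By the inequality of the arithmetic and geometric means,
\[
\prod_{p=1}^m d_{\gamma(p)}(p)\le(96B)^m\prod_z w(k,z)^9 .
\]
The product of these bounds over all voters is at most $(96B)^{nm}e^{45nm}$.

Multiplying the bounds of the four steps proves \eqref{eq:goal}, and with it
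Theorem~\ref{thm:main}.
\end{proof}

\section{Consequences of the main theorem}\label{sec:cons}

Multiplying by $(m!)^n$ turns Theorem~\ref{thm:main} into a count:
\begin{equation}\label{eq:count}
m!\left(\frac{\sqrt{m/N}}{3e}\right)^{nm}\le a(n,m,\SC)\le a(n,m,\VR)
\le m!\left(c\sqrt{m/N}\right)^{nm}.
\end{equation}
This tells us exactly how far the bound of \citet{ll} extends to our two restrictions.

\begin{corollary}\label{cor:threshold}
Let $\Pi$ be $\SC$ or $\VR$, and let $I$ be a set of pairs $(n,m)$ with $n,m\ge2$.
There is a constant $c'$ with $a(n,m,\Pi)\le m!\cdot(c')^{nm}$ for all $(n,m)\in I$ if
and only if $m/n$ is bounded on $I$.
\end{corollary}

We can also compare single-crossingness with single-peakedness ($\SP$).

\begin{corollary}\label{cor:compare}
There is a constant $K$ such that the following holds for $n,m\ge2$. If $m\ge Kn$, then
$p(n,m,\SC)\ge2^{nm}\,p(n,m,\SP)$. If $n\ge Km$ and $m\ge K$, then
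$p(n,m,\SC)\le2^{-nm/2}\,p(n,m,\SP)$.
\end{corollary}

\begin{proof}
Every axis admits $2^{m-1}$ single-peaked votes, so
$2^{(m-1)n}\le a(n,m,\SP)\le m!\,2^{(m-1)n}$ \citep[see][]{ll}. The first claim follows
from \eqref{eq:count} once $\sqrt K\ge12e$.

For the second claim, list the votes in a single-crossing order. The distances between
consecutive votes sum to at most $\binom m2$. Using inversion tables, there are at most
$m!\binom{nm+m^2}{m^2}$ such lists. A list has at most $m^2$ different votes, so it can be
rearranged in at most $m^{2n}$ ways. Hence
\[
\frac{\log a(n,m,\SC)}{nm}\le\frac{\log m}{n}+\frac{2\log m}{m}
+\frac mn\log\Big(e\Big(1+\frac nm\Big)\Big).
\]
The right-hand side is arbitrarily small when $m$ and $n/m$ are large.
\end{proof}

Under the \emph{Impartial Anonymous Culture} (IAC) assumption, all multisets of $n$ votes
are equally likely.

\begin{corollary}
For $m\ge2$ and $2\le n\le2^m$, Theorem~\ref{thm:main} also holds under IAC, with $6$ in
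place of $3$ and $2c$ in place of $c$.
\end{corollary}

\begin{proof}
Each multiset corresponds to at least one and at most $n!$ elections. So the IC and IAC
probabilities differ by a factor of at most $n!\le2^{nm}$.
\end{proof}

\section{Nearly restricted elections}\label{sec:nearly}

\citet{ll} also proposed to study the likelihood of elections that are only close to a
restriction. Theorem~\ref{thm:main} is robust against swaps. By inversion tables, at most
$\binom{2nm}{nm}\le4^{nm}$ elections are within a total of $nm$ adjacent swaps of a given
one. So allowing that many swaps only replaces $c$ by $4c$. The next theorem treats the
deletion of candidates.

\begin{theorem}\label{thm:nearly}
Let $n,m\ge2$ and let $\Pi$ be $\SC$ or $\VR$. In an IC $(n,m)$-election, let $L$ be the
largest size of a set of candidates on which the election has property $\Pi$. Then
\[
\mathbb E\,L=\Theta\Big(\max\Big\{m^{1/n},\ \frac{m^{2/n}}{n}\Big\}\Big).
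\]
\end{theorem}

\begin{proof}
Put $x=m^{1/n}$ and $\mu=\max\{x,x^2/n\}\ge1$. If $4c^2\mu\le k\le m$, then
$\sqrt{k\min\{n,k\}}\ge2cx$. Theorem~\ref{thm:main} and a union bound give
\[
\mathbb P(L\ge k)\le\binom mk\,p(n,k,\VR)
\le\left(\frac{cx}{\sqrt{k\min\{n,k\}}}\right)^{nk}\le2^{-nk}.
\]
Thus $\mathbb E\,L=O(\mu)$.

For the lower bound let $k=\lfloor\mu/9\rfloor$. If $k<2$, then $L\ge2\ge\mu/9$.
Otherwise we apply Lemma~\ref{lem:cubes} with $k$ in place of $m$. For either value of
$\mu$ we have $3\sqrt{k\min\{n,k\}}\le x$, so each of the $k$ cubes has volume at least
$1/m$. Each of them therefore contains a candidate with probability at least $1-1/e$.
Choosing one candidate from each occupied cube gives a single-crossing election. Hence
$\mathbb E\,L\ge(1-1/e)k\ge\mu/36$.
\end{proof}

\section{Other configurations with three votes}\label{sec:other}

Value restriction is defined by one forbidden configuration with three votes. One might
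suspect that every such configuration leads to a bound $m!\cdot c^{nm}$ once $n\ge m$.
This is false, and no polynomial number of voters works for all configurations.

\begin{proposition}\label{prop:other}
For every integer $s\ge1$ there is a configuration with three votes that has the
following property. If $b\ge2$ is an integer, $m=b^{2s+1}$ and $n\le m^{s/3}$, then at
least
\[
\left(\frac{m^{1/(2s+1)}}{e(s+1)}\right)^{nm}
\]
$(n,m)$-elections avoid it.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:nearly} with three voters, for large $k$ there is a $(3,k)$-election
that is not single-crossing on any set of at least $k/(3s)$ candidates. This is our
configuration.

Let the candidates be the points $(x,y)\in[b]\times[b^{2s}]$. Give the voters distinct
polynomials $g(x)=\alpha_1x+\dots+\alpha_sx^s$ with coefficients in $[b^s]$. There are
$b^{s^2}\ge m^{s/3}$ such polynomials. A voter with polynomial $g$ ranks the candidates by
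the score $y+g(x)$ and breaks ties arbitrarily. The scores take at most $H=(s+1)b^{2s}$
values. If $m_1,\dots,m_H$ are the sizes of the tie classes, the number of votes open to
this voter is
\[
m_1!\cdots m_H!\ge\frac{m!}{H^m}\ge\left(\frac{b}{e(s+1)}\right)^m .
\]

It remains to show that all these elections avoid the configuration. Take three voters.
The three differences of their polynomials are nonconstant, and their derivatives have at
most $3(s-1)$ real roots in total. So the $x$-axis splits into at most $3s$ intervals on
each of which all three differences are strictly monotone. On one such interval, name the
polynomials $g_1,g_2,g_3$ so that $g_2-g_1$ and $g_3-g_2$ are increasing. For two
candidates whose $x$-coordinates lie in the interval, the difference of their scores is
then a nonzero constant or strictly monotone along the three voters. As in
Lemma~\ref{lem:cubes}, the three votes are single-crossing on these candidates.
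Among any $k$ candidates, at least $k/(3s)$ belong to the same interval, so the
configuration does not occur.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

Up to a constant factor per voter and candidate, single-crossingness alone is as likely
under IC as all hereditary restrictions against Condorcet's paradox taken together.
For $n\le m$, each voter has about $\sqrt{m/n}$ choices per candidate. This freedom
shrinks to a constant at $n=\Theta(m)$. For $n/m\to\infty$, the likelihood of value
restriction is governed by the largest Condorcet domain.

Several questions remain. The first concerns the constants. Does
$(a(n,m,\VR)/m!)^{1/(nm)}$ converge when $m\to\infty$ and $n/m$ tends to a positive
limit, and how does it compare with the same quantity for $\SC$? Second, can the error in
Theorem~\ref{thm:containers} be removed, that is, are there only $2^{O(m^2)}$ maximal
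Condorcet domains? Third, Raz's theorem only requires that one of the six orders is
missing on each triple, while Lemma~\ref{lem:closed} uses both cyclic classes. We do not
know whether Theorem~\ref{thm:main} holds under this weaker condition. Finally, it would
be interesting to find the likelihood of value restriction under the Mallows and P\'olya
urn models.

\begin{thebibliography}{99}

\bibitem[Boretsky et~al.(2026)]{boretsky}
J.~Boretsky, A.~Cornejo, R.~Hodges, P.~Horn, N.~Lesnevich, and T.~McAllister.
Comparability in Bruhat orders. arXiv:2601.21158, 2026.

\bibitem[Brightwell(1992)]{brightwell}
G.~Brightwell. Random $k$-dimensional orders: width and number of linear extensions.
\emph{Order}, 9, 1992.

\bibitem[Chen and Finnendahl(2018)]{chen}
J.~Chen and U.~P. Finnendahl. On the number of single-peaked narcissistic or
single-crossing narcissistic preference profiles. \emph{Discrete Mathematics}, 341, 2018.

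\bibitem[Cibulka and Kyn\v{c}l(2016)]{ck}
J.~Cibulka and J.~Kyn\v{c}l. Better upper bounds on the F\"uredi--Hajnal limits of
permutations. arXiv:1607.07491, 2016.

\bibitem[Clarkson et~al.(1990)]{cegsw}
K.~L. Clarkson, H.~Edelsbrunner, L.~J. Guibas, M.~Sharir, and E.~Welzl.
Combinatorial complexity bounds for arrangements of curves and spheres.
\emph{Discrete \& Computational Geometry}, 5, 1990.

\bibitem[Elekes(2002)]{elekes}
G.~Elekes. Sums versus products in number theory, algebra and Erd\H{o}s geometry.
In \emph{Paul Erd\H{o}s and his Mathematics II}. Bolyai Society Mathematical Studies, 2002.

\bibitem[Elkind et~al.(2022)]{survey}
E.~Elkind, M.~Lackner, and D.~Peters. Preference restrictions in computational social
choice: a survey. arXiv:2205.09092, 2022.

\bibitem[Elvey~Price and Park(2026)]{ep}
A.~Elvey~Price and M.~Park. The limit shape of uniform random antichains in $[0,1]^d$.
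arXiv:2611.30371, 2026.

\bibitem[Engel et~al.(2020)]{empr}
K.~Engel, T.~Mitsis, C.~Pelekis, and C.~Reiher. Projection inequalities for antichains.
\emph{Israel Journal of Mathematics}, 238, 2020.

\bibitem[Fishburn(1997)]{fishburn}
P.~C. Fishburn. Acyclic sets of linear orders. \emph{Social Choice and Welfare}, 14, 1997.

\bibitem[Galambos and Reiner(2008)]{gr}
\'A.~Galambos and V.~Reiner. Acyclic sets of linear orders via the Bruhat orders.
\emph{Social Choice and Welfare}, 30, 2008.

\bibitem[Gunby and P\'alv\"olgyi(2019)]{gp}
B.~Gunby and D.~P\'alv\"olgyi. Asymptotics of pattern avoidance in the Klazar set
partition and permutation-tuple settings. \emph{European Journal of Combinatorics}, 82,
2019.

\bibitem[Hammett and Pittel(2008)]{hp}
A.~Hammett and B.~Pittel. How often are two permutations comparable?
\emph{Transactions of the American Mathematical Society}, 360, 2008.

\bibitem[Karpov(2019)]{karpov}
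A.~Karpov. On the number of group-separable preference profiles.
\emph{Group Decision and Negotiation}, 28, 2019.

\bibitem[Karpov et~al.(2026)]{kmrz}
A.~Karpov, K.~Markstr\"om, S.~Riis, and B.~Zhou. Improved lower bounds for the maximum
size of Condorcet domains. arXiv:2601.07336, 2026.

\bibitem[Klazar(2000)]{klazar}
M.~Klazar. The F\"uredi--Hajnal conjecture implies the Stanley--Wilf conjecture.
In \emph{Formal Power Series and Algebraic Combinatorics}. Springer, 2000.

\bibitem[Knuth(1992)]{knuth}
D.~E. Knuth. \emph{Axioms and Hulls}. Lecture Notes in Computer Science 606. Springer,
1992.

\bibitem[Lackner and Lackner(2017)]{ll}
M.-L. Lackner and M.~Lackner. On the likelihood of single-peaked preferences.
\emph{Social Choice and Welfare}, 48, 2017. arXiv:1505.05852.

\bibitem[Marcus and Tardos(2004)]{mt}
A.~Marcus and G.~Tardos. Excluded permutation matrices and the Stanley--Wilf conjecture.
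\emph{Journal of Combinatorial Theory, Series A}, 107, 2004.

\bibitem[Mirrlees(1971)]{mirrlees}
J.~A. Mirrlees. An exploration in the theory of optimum income taxation.
\emph{Review of Economic Studies}, 38, 1971.

\bibitem[Puppe and Slinko(2019)]{ps}
C.~Puppe and A.~Slinko. Condorcet domains, median graphs and the single-crossing
property. \emph{Economic Theory}, 67, 2019.

\bibitem[Raz(2000)]{raz}
R.~Raz. VC-dimension of sets of permutations. \emph{Combinatorica}, 20, 2000.

\bibitem[Roberts(1977)]{roberts}
K.~W.~S. Roberts. Voting over income tax schedules.
\emph{Journal of Public Economics}, 8, 1977.

\bibitem[Sen(1966)]{sen}
A.~K. Sen. A possibility theorem on majority decisions. \emph{Econometrica}, 34, 1966.

\bibitem[Ward(1965)]{ward}
B.~Ward. Majority voting and alternative forms of public enterprise. In J.~Margolis,
editor, \emph{The Public Economy of Urban Communities}. Johns Hopkins Press, 1965.

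\end{thebibliography}
\end{document}
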